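# The Memory of Exact Set-Membership Observers for Linear Systems with Unknown Exogenous Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Set-membership observers replace the set of feasible states by a simpler set, and the loss is usually unknown. This paper asks what an observer must remember in order to lose almost nothing. We consider observable linear time-invariant systems with a continuously measured output and a measurable unknown input in an ellipsoid of constant shape. An estimate is $\epsilon$-exact if it contains the feasible set and lies within $\epsilon$ of the feasible set for bounds enlarged by $1+\epsilon$. Each of the following is shown to be equivalent to the absence of invariant zeros on the imaginary axis: finite data windows give $\epsilon$-exact estimates for every $\epsilon>0$; overapproximation errors do not accumulate; and old data are forgotten exponentially fast when the bounds hold with a margin. In that case, the worst-case window error is zero, exponential with an explicit rate, or between two powers of the window length. Moreover, the exponent of $1/\epsilon$ in the size of an $\epsilon$-exact estimate is bounded in terms of the number of outputs alone. Finally, the exact feasible set has a finite-dimensional continuous statistic if and only if the weakly unobservable subspace has dimension at most one.

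## I. Introduction

Fault diagnosis and secure control require guaranteed state estimates under unknown-but-bounded inputs. The smallest such estimate is the feasible set, which consists of all states consistent with the model, the bounds and the measured output [2], [3]. Practical observers overapproximate it.

*Related works:* Under an energy bound, the feasible set is an ellipsoid with a finite-dimensional recursion [4]. Under instantaneous bounds, exact recursions work with sets whose complexity can grow in time [5]. Observers of fixed complexity use ellipsoids [2] or constrained zonotopes [6], and their errors may accumulate, which is known as the wrapping effect.

Jesse, Sun and Hwang [1] split the system into strongly observable and weakly unobservable subsystems. They apply an unknown input observer to the first and an ellipsoidal observer to the second, and they give sufficient conditions for a bounded estimate when the input is smooth. The closest work on stability is that of Cong, Wang and Zhou [7]. For detectable discrete-time systems, they show that the Hausdorff gap caused by an oversized initial set stays bounded, using outer bounds built from windows of measurements.

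Boundedness does not say whether the gap to the feasible set can be made small for all time, or at what cost. For the Kalman filter, the related question of a stabilizing Riccati solution is decided by detectability and by modes on the imaginary axis [8]. We know of no counterpart for the exact set-membership observer.

*Contributions:* We show that the weakly unobservable subsystem decides these questions. Let $d$ be its dimension. For observable systems with an ellipsoidal input bound of constant shape, we prove the following.

1) Finite windows suffice, and the wrapping effect is absent, exactly when no invariant zero is imaginary (Theorem 2). The feasible set then forgets the initial set exponentially fast if the bounds hold with a margin.

2) The worst-case error of a window of length $T$ falls into four classes (Theorem 3). In the table, $[B^T\ D^T]^T$ has full column rank, and $\tau_-$ and $\tau_+$ are the slowest time constants of the stable and unstable zeros.

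| System | Window error |
|---|---|
| strongly observable | $0$ |
| $d\ge1$, left invertible, no imaginary zero | $e^{-T/(\tau_-+\tau_+)+o(T)}$ |
| not left invertible, no imaginary zero | between orders $T^{-2d}$ and $T^{-1}$ |
| an imaginary zero | bounded away from $0$ |

The rates $T^{-1}$ and $T^{-2}$ both occur in the third class. We do not determine the power for every system in it.

3) An exact finite-dimensional continuous statistic exists if and only if $d\le1$. Without imaginary zeros, an $\epsilon$-exact estimate needs only a center and $O(\epsilon^{-q/2-2})$ bits, where $q$ is a rank that is at most the number of outputs. For $q\ge2$, order $\epsilon^{-(q-1)/2}$ bits are necessary (Theorem 4). The constants depend on the system. In comparison, a general convex body in $\mathbb R^n$ needs order $\epsilon^{-(n-1)/2}$ bits [11], [12].

The decomposition is classical [9]. Lemma 2 adapts the proof of shadowing by exponential dichotomies [10], and the packing bound in Theorem 4 follows the cap construction of [11].

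Section II formulates the problem, and Section III constructs the observer. Section IV contains the classification, Section V gives three examples, and Section VI concludes.

## II. Preliminaries and Problem Setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\mathbb B$ for a closed unit ball, and $d_H$ for the Hausdorff distance. The positive constants $c$ and $\bar c$ depend only on the system and its bounds, and may change from line to line. "Imaginary" includes zero.

Consider the system

$$\Sigma:\quad \dot x=Ax+Bw,\qquad y=Cx+Dw,\tag{1}$$

with $x\in\mathbb R^n$, unknown input $w\in\mathbb R^{n_w}$, and continuously measured output $y\in\mathbb R^{n_y}$. A *trajectory* is a solution $(x,w)$ on an interval of positive length, with $w$ measurable and locally bounded. Relations involving $w$ or $y$ hold almost everywhere.

**Assumption 1.** The initial state lies in a known nondegenerate ellipsoid. The input lies in a known nondegenerate ellipsoid of constant shape with a locally bounded center.

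**Assumption 2.** The pair $(A,C)$ is observable.

We subtract the response to the known centers and change coordinates. The true trajectory is then any trajectory on $[0,\infty)$ with $|x(0)|\le1$ and $|w|\le1$. It has *margin* $\mu\in(0,1)$ if both bounds hold with $1-\mu$ in place of $1$.

Letting $(x',w')$ range over the trajectories with the measured output, define

$$X_t^\rho=\{x'(t): (x',w')\text{ on }[0,t],\ |x'(0)|\le\rho,\ |w'|\le\rho\},$$

$$X_{t|T}=\{x'(t): (x',w')\text{ on }[t-T,t],\ |w'|\le1\}.$$

The feasible set is $X_t=X_t^1$. The window estimate $X_{t|T}$ ignores the initial set and all data older than $T$.

A set $S$ is **$\epsilon$-exact** at time $t$ if

$$X_t\subset S\subset X_t^{1+\epsilon}+\epsilon\mathbb B .\tag{2}$$

For $T\ge1$, the *window error* $\epsilon^*(T)$ is the infimum of all $\epsilon$ such that $X_{t|T}$ is $\epsilon$-exact for every true trajectory and every $t\ge T$.

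**Remark 1.** With margin $\mu$, convexity gives $X_t^{1+\epsilon}-x(t)\subset(1+\epsilon/\mu)(X_t-x(t))$. Thus (2) also controls the Hausdorff error. Without a margin, the enlargement of the bounds cannot be dropped (Example 1).

Our objectives are to design an observer of fixed size that is $\epsilon$-exact for all time, and to determine how long and how much such an observer must remember.

## III. Observer Design

The observer recovers the strongly observable part of the state, removes the known motion of the remaining part, and stores a compressed window of the residual.

### A. System Decomposition

The weakly unobservable subspace $\mathcal V$ is the largest subspace in which every $x$ admits a $w$ with

$$Ax+Bw\in\mathcal V,\qquad Cx+Dw=0.\tag{3}$$

Put $d=\dim\mathcal V$ and $\mathcal U=\{w:Bw\in\mathcal V,\ Dw=0\}$. Strong observability means $d=0$.

Let the columns of $V$ and $N$ be orthonormal bases of $\mathcal V$ and $\mathcal U$. For $x=Vz$, the solutions of (3) form a coset of $\mathcal U$. Let $Hz$ be its element orthogonal to $\mathcal U$, so that $N^TH=0$. Set

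$$F=V^T(AV+BH),\qquad G=V^TBN,\qquad q=\operatorname{rank}H .$$

**Lemma 1 (System Decomposition).** *A trajectory has zero output if and only if it has the form $(Vz,\tilde w)$, where*

$$\dot z=Fz+Gv,\qquad \tilde w=Hz+Nv .\tag{4}$$

*The invariant zeros of $\Sigma$ are the uncontrollable eigenvalues of $(F,G)$, and $q\le n_y$. The pair $(F,H)$ is observable, and on any interval of length at least $1$,*

$$\sup|z|\le\bar c\,(\sup|Hz|+\operatorname{ess\,sup}|Gv|).\tag{5}$$

*Proof.* The span of the states of a zero-output trajectory contains their derivatives. It therefore has the defining property of $\mathcal V$ and lies in $\mathcal V$. Now (3) gives (4). The converse follows by substitution.

Apply this to exponential trajectories. The kernel of

$$\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}$$

is isomorphic to that of $[F-sI\ \ G]$. Hence the first matrix falls below its normal rank, which defines an invariant zero, exactly when the second loses row rank. For generic $s$, comparing kernels gives $\dim\mathcal U\ge n_w-n_y$, so $q\le n_y$.

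If $v=0$ and $Hz=0$ identically, then the input and output vanish, and $z=0$ by Assumption 2. Thus $(F,H)$ is observable. Its Gramian on unit intervals gives (5). ∎

We call solutions of (4) *null trajectories*. Two trajectories have the same output exactly when their difference is null. If $[B^T\ D^T]^T$ has full column rank, then $G=0$ is equivalent to $\mathcal U=\{0\}$, that is, to left invertibility.

**Lemma 2 (Splicing).** *Suppose that no invariant zero is imaginary. Then there is $\alpha>0$ with the following property.*

*Let $(x,w)$ be a trajectory on $[0,t]$. Let $(x',w')$ be a piecewise trajectory on $[s_0,t]\subset[0,t]$ with the same output and finitely many state jumps $j_i$ at times $s_i$. Let $\chi:[0,t]\to[0,1]$ be Lipschitz, and zero on $[0,s_0]$ if $s_0>0$. Then some trajectory $(x'',w'')$ on $[0,t]$ with the same output differs from $(1-\chi)(x,w)+\chi(x',w')$ at time $s$ by at most*

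$$\bar c\int_{s_0}^te^{-\alpha|s-r|}|\dot\chi(r)|\,|x'(r)-x(r)|\,dr+\bar c\sum_ie^{-\alpha|s-s_i|}|j_i| .\tag{6}$$

*Proof.* By Lemma 1, $x'-x=Vz$ and $w'-w=Hz+Nv$. The pair $(\chi z,\chi v)$ solves the differential equation in (4) with an added forcing measure $f$. This measure has density $\dot\chi z$ and atoms $\chi(s_i)V^Tj_i$.

By Lemma 1, there is $K$ such that $F+GK$ has no imaginary eigenvalue. Let $\Pi_-$ and $\Pi_+$ be its stable and unstable spectral projections. Define

$$\Gamma(s)=\begin{cases}e^{(F+GK)s}\Pi_-,&s\ge0,\\-e^{(F+GK)s}\Pi_+,&s<0.\end{cases}$$

Then $\|\Gamma(s)\|\le\bar ce^{-\alpha|s|}$ for some $\alpha>0$. With $e=-\Gamma*f$, the pair $(\chi z+e,\chi v+Ke)$ is a null trajectory. Adding it to $(x,w)$ gives (6). ∎

### B. Observer for the Strongly Observable Part

For any trajectory, put $z=V^Tx$, $v=N^Tw$, and

$$x_1=x-Vz,\qquad \eta=w-Nv-Hz .$$

By Lemma 1, $x_1$ and $\eta$ depend only on the output. They can be obtained by the structure algorithm [13], which differentiates combinations of the outputs. We treat this step as exact. If $D$ has full row rank, no differentiation is needed, since $x_1=0$ and $\eta=D^\dagger y$. If $d=0$ the state is now known, so let $d\ge1$.

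Choose $L$ such that $F-LH$ is Hurwitz, and run

$$\dot{\hat z}=F\hat z+V^T(Ax_1+B\eta)-L\nu,\qquad \nu=H\hat z+\eta,\qquad \hat z(0)=0.\tag{7}$$

With $\xi=z-\hat z$, the trajectories having output $y$ correspond exactly to the solutions of

$$\dot\xi=F\xi+Gv+L\nu,\qquad |w|^2=|v|^2+|H\xi+\nu|^2 .\tag{8}$$

Equivalently, $\dot\xi=(F-LH)\xi+Gv+L(H\xi+\nu)$. Hence there is a constant $R$ such that $|\xi|$, $|\dot\xi|$ and $|\nu|$ are at most $R$ whenever $|x(0)|\le1$ and $|w|\le1$.

### C. Set-Membership Observer for the Weakly Unobservable Part

Let $1/h\ge2$ be an integer, $t_j=jh$, and $\rho_h=1+\|H\|Rh$. Let $M_j$ be the set of $(a,b)\in\operatorname{range}H\times\mathbb R$ such that $|a+\nu|\le\rho_h$ on $[t_j,t_{j+1}]$ and

$$|b|\le\frac1h\int_{t_j}^{t_{j+1}}\sqrt{\rho_h^2-|a+\nu(s)|^2}\,ds .$$

This is a nonempty compact convex subset of a fixed ball of dimension $q+1$.

We use the following consequence of the approximation theorem of Dudley [11] and the entropy bound of Bronshtein [12]. For a fixed ball in $\mathbb R^{q+1}$, $q\ge1$, there is a list of at most $\exp(\bar ch^{-q/2})$ polytopes, each with at most $\bar ch^{-q/2}$ facets, such that every nonempty compact convex subset $M$ of the ball satisfies $M\subset Q\subset M+h\mathbb B$ for some listed $Q$.

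Let $Q_j$ be such a polytope for $M_j$. Let $\bar\nu_j$ be the mean of $\nu$ on $[t_j,t_{j+1}]$, rounded to a grid with error at most $h$.

For $k\ge1$, put $k_0=\max(0,k-h^{-2})$. Define $Z_k$ as the set of endpoints $\xi_k$ of sequences $\xi_{k_0},\dots,\xi_k$ in $R\mathbb B$ such that, for $k_0\le j<k$ and some $v_j,b_j$,

$$\begin{gathered}|\xi_{j+1}-\xi_j-h(F\xi_j+Gv_j+L\bar\nu_j)|\le(\|F\|R+\|L\|)h^2,\\(H\xi_j,b_j)\in Q_j,\qquad |v_j|\le b_j .\end{gathered}\tag{9}$$

If $k_0=0$, we also require $|\xi_0|\le r_0$, where $r_0$ is $\sqrt{1-|x_1(0)|^2}$ rounded up to a multiple of $h$. All constraints are linear or second-order cone constraints.

### D. Fusion of the Estimates

The estimate of the full state is

$$\hat X_k=x_1(t_k)+V(\hat z(t_k)+Z_k).\tag{10}$$

**Theorem 1 (Accuracy and Size).** *Under Assumptions 1 and 2, suppose that $d\ge1$ and no invariant zero is imaginary. Then $\hat X_k$ is $\bar ch$-exact at $t_k$ for every true trajectory and every $k\ge1$. The set $Z_k$ is described by $O(h^{-q/2-2})$ constraints and is determined by $O(h^{-q/2-2})$ bits.*

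*Proof.* See Appendix A. ∎

**Algorithm 1.** Run (7), and at each $t_k$ do the following.

1. Compute $(Q_{k-1},\bar\nu_{k-1})$ from $\nu$ on the last interval, and discard that part of $\nu$.
2. Keep only the last $h^{-2}$ pairs $(Q_j,\bar\nu_j)$.
3. Return (10).

## IV. Performance Analysis

We now show that the condition on the zeros is necessary, and we quantify the memory that is needed. The lower bounds use inputs that reveal the state almost exactly.

Let $d\ge1$, and let $u_1,\dots,u_q$ be an orthonormal basis of $\operatorname{range}H$. For $0<\theta\le1$, an input is *$\theta$-pinning* on an interval if it takes only the values $\pm\theta u_i$, each on a set that meets every subinterval in positive measure.

**Lemma 3.** *Let $w$ be $\theta$-pinning on an interval of length at least $1$. Let a null trajectory satisfy $|w+\tilde w|\le\rho$ there, with $1\le\rho\le2$. Then $|z|\le\bar c\sqrt{\rho-\theta}$ on that interval. If $G=0$, then $|z|\le\bar c(\rho-\theta)$.*

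*Proof.* We have $|w+Hz|^2+|v|^2\le\rho^2$. Since $z$ is continuous, $\theta+|u_i^THz|\le\rho$ at every time and for every $i$. Therefore $|Hz|\le\sqrt q(\rho-\theta)$ and $|v|^2\le\rho^2-\theta^2+2\theta(\rho-\theta)$. Apply (5). ∎

To describe the wrapping effect, fix a step $\Delta t$. Let $\Phi_k(S)$ be the exact update: the set of states reached at $k\Delta t$ from $S$ at $(k-1)\Delta t$, with $|w'|\le1$ and the measured output. A *recursion with local error $\delta$* is any sequence with $S_0=\mathbb B$ and

$$\Phi_k(S_{k-1})\subset S_k\subset\Phi_k(S_{k-1})+\delta\mathbb B .$$

No particular set representation or reduction rule is assumed.

**Theorem 2 (Stability of the Exact Observer).** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) No invariant zero is imaginary.*

*(b) $\epsilon^*(T)\to0$ as $T\to\infty$.*

*(c) For each $\Delta t>0$ there is $\Lambda$ such that, for every true trajectory and every $\delta>0$, every recursion with local error $\delta$ is $\Lambda\delta$-exact at all steps $k\ge1$.*

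*(d) For each $\mu\in(0,1)$ there are $M,\gamma>0$ such that $d_H(X_{t|T},X_t)\le Me^{-\gamma T}$ for all $t\ge T\ge1$ and every true trajectory with margin $\mu$.*

*When they hold, $\epsilon^*(T)\le\bar c/T$, and one can take $\Lambda=\bar c(1+1/\Delta t)$, $M=\bar c$ and $\gamma=c\mu$.*

*Proof.* Assume (a). Let $(x,w)$ be the true trajectory, and let $(x',w')$ define a point of $X_{t|T}$. Put $s_0=t-T$. By (5), $|x'-x|\le\bar c$ on the window.

For (b), apply Lemma 2 with $\chi$ rising linearly from $0$ to $1$ on the window. The bound (6) is at most $\bar c/T$. Hence $|x''(0)|$ and $|w''|$ are at most $1+\bar c/T$, and $|x''(t)-x'(t)|\le\bar c/T$.

For (d), take $1-\chi(s)=e^{-\gamma(s-s_0)}$ on the window, with $\gamma\le\alpha/2$. Since $1-\chi(r)\le e^{\gamma|s-r|}(1-\chi(s))$, the bound (6) is at most $\bar c\gamma(1-\chi(s))$. Consequently,

$$|w''|\le1-(\mu-\bar c\gamma)(1-\chi),\qquad |x''(0)|\le1-\mu+\bar c\gamma .$$

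For $\gamma=c\mu$ with $c$ small, this gives $x''(t)\in X_t$ and $|x''(t)-x'(t)|\le\bar ce^{-\gamma T}$.

For (c), induction gives $X_{k\Delta t}\subset S_k$. Tracing a point of $S_k$ backward yields a piecewise trajectory with the measured output and $|w'|\le1$. It starts in $\mathbb B$, has jumps of size at most $\delta$ spaced by $\Delta t$, and ends within $\delta$ of the point. Lemma 2 with $\chi=1$ removes the jumps at a cost of $\bar c(1+1/\Delta t)\delta$.

Now suppose that (a) fails. Let $\mathcal R$ be the controllable subspace of $(F,G)$. Let $\Pi$ be the quotient map by $\mathcal R$, followed by the spectral projection of the induced matrix onto its imaginary eigenvalues.

Along any null trajectory, each spectral component of $\Pi z(s)$ is $e^{i\omega s}$ times a polynomial of degree less than $d$. Rescaling time in these polynomials gives, uniformly in $T$,

$$|\Pi z(2T)|\le\bar c\sup_{[0,T]}|\Pi z| .\tag{11}$$

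Choose $K$ so that $F+GK$ is Hurwitz on $\mathcal R$. An imaginary eigenvalue of $F+GK$ gives a nonzero periodic or constant null trajectory $z_*$. The map $\Pi$ is injective on the center subspace of $F+GK$. After scaling, the input of $z_*$ therefore has norm at most $1$, and $|\Pi z_*|\ge c$ at all times.

Let $x(0)=0$, and let the true input be $\theta$-pinning on $[0,T]$ and zero afterward. The point $x_*=x(2T)+Vz_*(2T)$ belongs to $X_{2T|T}$. Lemma 3 and (11) give, for $1\le\rho\le2$,

$$\operatorname{dist}(x_*,X_{2T}^\rho)\ge c-\bar c\sqrt{\rho-\theta}.\tag{12}$$

Taking $\theta=1$ and $\rho=1+\epsilon$ shows that $\inf_T\epsilon^*(T)>0$, so (b) fails. Taking $\theta=1-\mu$ and $\rho=1$, with $\mu$ small, shows that (d) fails.

Finally, take $\theta=1$ and $S_k=\Phi_k(S_{k-1})+\delta\mathbb B$, and let $T$ be a large multiple of $\Delta t$. Then $S_k$ contains $x(k\Delta t)+\chi_kVz_*(k\Delta t)$, where $\chi_k$ is zero up to time $T$ and then rises by $\delta/\sup|z_*|$ per step until it reaches $1$. The estimate at $2T$ thus contains $x_*$, however small $\delta$ is. By (12), (c) fails. ∎

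**Remark 2.** The set $X_{t|t}$ does not involve the initial ellipsoid. Suppose that (a) holds and $\operatorname{ess\,sup}|w|<1$. By (d), the feasible sets from any two initial ellipsoids containing $x(0)$ in their interiors then approach each other exponentially fast.

Let $\tau_-$ and $\tau_+$ be the largest values of $1/|\operatorname{Re}s|$ over the invariant zeros in the open left and right half-planes, respectively. A value is $0$ if there is no such zero. An *equilibrium* is a vector $z_e$ with $Fz_e\in\operatorname{range}G$.

**Theorem 3 (Length of the Memory).** *Under Assumptions 1 and 2, exactly one of the following holds.*

*I. $d=0$, and $\epsilon^*(T)=0$.*

*II. $d\ge1$, $G=0$, no invariant zero is imaginary, and*

$$\lim_{T\to\infty}\frac{\ln\epsilon^*(T)}{T}=-\frac1{\tau_-+\tau_+}.$$

*III. $G\ne0$, no invariant zero is imaginary, and $cT^{-2d}\le\epsilon^*(T)\le\bar cT^{-1}$.*

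*IV. Some invariant zero is imaginary, and $\inf_T\epsilon^*(T)>0$.*

*In case III, $\epsilon^*(T)\ge cT^{-2}$ if some equilibrium lies outside $F(\ker H)$. If $q=d\ge1$ and there are no invariant zeros, then $cT^{-2}\le\epsilon^*(T)\le\bar cT^{-2}$.*

*Proof.* See Appendix B. ∎

Thus a system in class III never forgets exponentially fast uniformly over all inputs, although its Kalman filter does. The Kalman time constant still controls the window length, with no further conditioning factor.

**Proposition 1.** *Under Assumptions 1 and 2, suppose that $d\ge1$ and there are no invariant zeros. Let $P\succ0$ be the stabilizing solution of $FP+PF^T+GG^T=PH^THP$. Let $\tau$ be the largest value of $1/|\operatorname{Re}\lambda|$ over the eigenvalues of $F-PH^TH$. Then*

$$\limsup_{T\to\infty}T\epsilon^*(T)\le8d^2\tau .$$

*Proof.* See Appendix C. ∎

We turn to the size of the memory. We say that $\Sigma$ has an *exact finite-dimensional statistic* if, for some $n_\sigma$ and every $t>0$, the set $X_t$ is a function of a vector $\sigma_t\in\mathbb R^{n_\sigma}$ determined by the output. We require $\sigma_t$ to be continuous in $(x(0),w)\in\mathbb R^n\times L_\infty$ on the set where $|x(0)|<1$ and $\|w\|_\infty<1$. Any exact observer of finite order whose state depends continuously on the output provides such a statistic.

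Let $\mathcal M(\epsilon)$ be the base-two logarithm of the least size of a list of sets with the following property. For every true trajectory and every integer time $t\ge1$, a translate of some listed set is $\epsilon$-exact.

**Theorem 4 (Size of the Memory).** *Let Assumptions 1 and 2 hold.*

*(i) An exact finite-dimensional statistic exists if and only if $d\le1$.*

*(ii) If no invariant zero is imaginary, then $\mathcal M(\epsilon)\le\bar c\,\epsilon^{-q/2-2}$ for small $\epsilon$.*

*(iii) If $q\ge2$, then $\mathcal M(\epsilon)\ge c\,\epsilon^{-(q-1)/2}$ for small $\epsilon$.*

*Proof.* Part (ii) follows from Theorem 1, or is immediate if $d=0$. See Appendix D for (i) and (iii). ∎

## V. Illustrative Examples

### A. Example 1: The Margin Is Needed

Let $A=\operatorname{diag}(-1,1)$, $B=0$, $C=[1\ \ 1]$ and $D=1$. The invariant zeros are $\pm1$. Take the initial set $0.01\,\mathbb B$ and the true state $x=0$. Let $w$ be smooth, with $0\le w\le1$ and $w(s_j)=1$ at $s_j=4^j$, $j\ge1$, and let it vanish outside the intervals $[s_j-1,s_j+1]$.

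At $t=2s_j+2$, consider $x'(s)=\frac12(e^{-s},-e^{s-t})$. We have $|Cx'|\le\frac12$ on $[0,t]$, and $Cx'\ge0$ up to time $s_j+1$. Hence $|w-Cx'|\le1$, and $X_{t|t}$ contains a point with second coordinate $-\frac12$.

Every trajectory counted in $X_t$ satisfies $Cx''(s_j)\ge0$. Its second coordinate at time $t$ is therefore at least $-0.01e^2$. Thus $d_H(X_{t|t},X_t)>0.4$ at arbitrarily large times.

### B. Example 2: The Rate $1/T$ Is Attained

Consider a forced oscillator with a noisy velocity measurement:

$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad C=[1\ \ 0],\quad D=[0\ \ 1].$$

It has no invariant zeros. Its null trajectories satisfy $\dot z_1=-z_2+v$, $\dot z_2=z_1$ and $\tilde w=(v,-z_1)$.

Let the true input be $1$-pinning on $[0,1]$. On the window $[1,T+1]$, let it have a small period $h$. It equals $(0,1-\sqrt h)$ on the first quarter of each period, the negative of this on the second quarter, and $0$ on the second half.

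Let $v$ be $0$ on the first half of each period and $\frac12$ on the second. The periodic response is $z=(0,\frac14)+O(h)$, and it is feasible on the window for small $h$.

A null trajectory $z''$ with $|w+\tilde w''|\le1+\epsilon\le2$ is Lipschitz by (5). The two quarters then force $|z_1''|\le\epsilon+O(\sqrt h)$ on the window. Lemma 3 gives $|z''(1)|\le\bar c\sqrt\epsilon$. Integrating $\dot z_2''=z_1''$ and letting $h\to0$ yields

$$\tfrac14\le\bar c\sqrt\epsilon+(T+1)\epsilon\qquad\text{for }\epsilon^*(T)<\epsilon\le1 .$$

Hence $\epsilon^*(T)$ has order $1/T$.

### C. Example 3: Imaginary Zeros Make the Exponent Grow with $n$

Let $A$ consist of $n/2$ rotation generators with rationally independent frequencies. Let $B=0$, $D=1$, and let $C$ be a unit row that is nonzero on every block. Then $q=1$. The unit vectors $a(s)=e^{A^Ts}C^T$ are dense in a torus of dimension $n/2$.

Choose $J\ge c\epsilon^{-n/4}$ times $s_j$ with $a(s_i)^Ta(s_j)<1-6\epsilon$ for $i\ne j$. For $I\subset\{1,\dots,J\}$, let $x=0$. Let $w=-\frac12$ on short intervals around the $s_i$ with $i\in I$, and $w=0$ elsewhere.

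If $j\notin I$, the initial state $(\frac12+3\epsilon)a(s_j)$ is feasible. If $j\in I$, the enlarged bound forces $a(s_j)^Tx'(0)\le\frac12+\epsilon$. Since $e^{At}$ is orthogonal, $\epsilon$-exact estimates for different $I$ are at Hausdorff distance at least $\epsilon$ at any later time. The count at the end of Appendix D gives $\mathcal M(\epsilon)\ge c\epsilon^{-n/4}$ for small $\epsilon$.

## VI. Conclusion

For observable linear time-invariant systems with an ellipsoidal input bound of constant shape, the feasible set has an exact finite-dimensional statistic only when $d\le1$. Nevertheless, finite windows and accurate recursions approximate it uniformly in time exactly when no invariant zero is imaginary. The exponent in the size of the approximation is then governed by the number of outputs. The power in class III for general systems, and the exact exponent in Theorem 4, remain open.

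## Appendix A: Proof of Theorem 1

*Containment.* Take a trajectory counted in $X_{t_k}$. Put $\xi_j=\xi(t_j)$, let $v_j$ be the mean of $v$ on $[t_j,t_{j+1}]$, and let $b_j=|v_j|$. Since $|\dot\xi|\le R$, integrating (8) gives the first line of (9). It also gives $|v|^2+|H\xi_j+\nu|^2\le\rho_h^2$ on that interval. Hence $(H\xi_j,b_j)\in M_j\subset Q_j$. The bounds on $\xi_j$ and $\xi_0$ hold by construction, so $X_{t_k}\subset\hat X_k$.

*Accuracy.* Take a sequence defining a point of $Z_k$. For each $j$, choose $(a,b)\in M_j$ within $h$ of $(H\xi_j,b_j)$. Write $v_j=v'+v''$ with $|v'|\le|b|$ and $|v''|\le h$.

Let $r(s)=(\rho_h^2-|a+\nu(s)|^2)^{1/2}$. Its mean $\bar r$ on the interval is at least $|v'|$. Define

$$v(s)=r(s)v'/\bar r+v'',$$

omitting the first term if $\bar r=0$. This function has mean $v_j$, and $|v|^2+|a+\nu|^2\le(\rho_h+h)^2$.

Solve (8) from $\xi_j$ with this $v$. The solution stays within $\bar ch$ of $\xi_j$ and ends within $\bar ch^2$ of $\xi_{j+1}$. We obtain a piecewise trajectory with the measured output and input bound $1+\bar ch$. Its jumps have size at most $\bar ch^2$ and are spaced by $h$. Its distance from the true state is at most $\bar c$.

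Apply Lemma 2 with $\chi=1$ if $k_0=0$. Otherwise let $\chi$ rise linearly on $[t_{k_0},t_k]$, with slope $h$. In both cases (6) is at most $\bar ch$, and the initial state before correction has norm at most $1+h$. This proves (2) with $\epsilon=\bar ch$.

*Size.* At most $h^{-2}$ pairs $(Q_j,\bar\nu_j)$ are stored. Each takes $O(h^{-q/2})$ constraints and $O(h^{-q/2}+\log(1/h))$ bits. The number $r_0$ takes $O(\log(1/h))$ bits. Since $q\ge1$, the bounds follow. ∎

## Appendix B: Proof of Theorem 3

Case I follows from Lemma 1. Case IV and the bound $\bar c/T$ were proved with Theorem 2.

*Upper bound in case II.* Let $x'-x=Vz$ on the window. Split $z=z_-+z_+$ into stable and unstable solutions of $\dot z=Fz$, and extend $z_+$ backward to time $0$. Fix $\tau_\pm'>\tau_\pm$, and put

$$s_*=t-\frac{T\tau_+'}{\tau_-'+\tau_+'}.$$

By (5), both $|z_+|$ on $[0,s_*]$ and $|z_-|$ on $[s_*,t]$ are $O(e^{-T/(\tau_-'+\tau_+')})$.

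Take $x''=x+Vz_+$, with input $w+Hz_+$ before $s_*$ and $w'-Hz_-$ afterward. Since $G=0$, this trajectory has the measured output. Its violations of the bounds and its final distance from $x'(t)$ have the order just given. Now let $\tau'_\pm\downarrow\tau_\pm$.

*Setting for the lower bounds.* Fix $\epsilon\in(\epsilon^*(T),1]$; if there is none, the bounds are immediate. Let $x(0)=0$, let the true input be $1$-pinning on $[0,1]$, and use the window $[1,t]$ with $t=T+1$.

For every null trajectory $z$ that is feasible on the window, there is then a null trajectory $z''$ on $[0,t]$ with

$$|w+\tilde w''|\le1+\epsilon,\qquad |z''(t)-z(t)|\le\epsilon .\tag{13}$$

*Lower bound in case II.* Lemma 3 gives $|z''(1)|\le\bar c\epsilon$. Propagate the stable part forward from time $1$ and the unstable part backward from time $t$. This gives

$$|z''-z_+|\le\bar c\epsilon\quad\text{on }[1,t].\tag{14}$$

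If all zeros lie in one half-plane, take $w=0$ on the window, and let $z$ be a slowest mode with $\max|Hz|=1$ there. In the stable case, (13) and (14) give $|z(t)|\le\bar c\epsilon$. In the unstable case, (14) gives $|z(1)|\le\bar c\epsilon$. Either way, $\epsilon\ge ce^{-T/(\tau_-+\tau_+)}$.

Otherwise put $s_*=1+T\tau_-/(\tau_-+\tau_+)$ and $b=c_0e^{-T/(\tau_-+\tau_+)}$. By observability, $H$ is nonzero on the real invariant line or plane of each eigenvector. We can thus choose slowest modes $z_\pm$ with $|z_\pm(s_*)|\le\bar cb$ such that $a_\pm=Hz_\pm(s_*)$ satisfy

$$|a_+|=|a_-|=b,\qquad a_+^Ta_-\le0 .$$

For a small constant $c_0$, the sum $z=z_-+z_+$ has $|Hz|\le1$ on the window.

Let $p$ be the unit vector along $a_+-a_-$. Then $p^T(a_++a_-)=0$ and $p^Ta_+\ge b/\sqrt2$. Take $w=(1-b/4)p$ on a short interval around $s_*$, and $w=0$ on the rest of the window. Since

$$|w+Hz(s_*)|^2\le(1-b/4)^2+2b^2<1,$$

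the trajectory $z$ is feasible if the interval is short enough. By (13) and (14),

$$1+\epsilon\ge1-b/4+b/\sqrt2-\bar c\epsilon .$$

Hence $\epsilon\ge cb$.

*Lower bounds in case III.* Since $G\ne0$, the kernel of $[F\ \ G]$ has larger dimension than that of $G$. There is therefore a constant null trajectory $z_e\ne0$. Its input $w_e$ is nonzero by (5), and we scale it so that $|w_e|=1$.

We construct polynomials $\lambda(s)$ and $u(s)\in\operatorname{range}H$, of degree less than $\kappa$, with

$$\dot\lambda+F^T\lambda=H^Tu,\qquad \lambda^Tz_e=1.\tag{15}$$

If $z_e\notin F(\ker H)$, choose a constant $\lambda$ orthogonal to $F(\ker H)$ with $\lambda^Tz_e=1$. This gives $\kappa=1$.

In general, observability provides $u_0\in\operatorname{range}H$ for which the polynomial $\psi(\zeta)=u_0^TH\operatorname{adj}(\zeta I+F)z_e$ is nonzero. Its degree is less than $d$. Writing $\partial=d/ds$, some monomial $\varphi$ of degree less than $d$ solves $\psi(\partial)\varphi=1$. Then

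$$\lambda=\operatorname{adj}(\partial I+F^T)H^Tu_0\varphi,\qquad u=\det(\partial I+F^T)u_0\varphi$$

satisfy (15) with $\kappa=d$.

Put $g=u+NG^T\lambda$. Every null trajectory satisfies $\frac{d}{ds}\lambda^Tz=g^T\tilde w$. In particular, $g^Tw_e=0$. For $0<\beta<1$, take the true input on the window to be

$$w=\sqrt{1-\beta^2}\,g/|g|,$$

with $w=0$ where $g=0$. Then $|w+\beta w_e|\le1$, so $z=\beta z_e$ is feasible on the window.

By (13), $g^T\tilde w''\le|g|(\epsilon+\beta^2)$. By Lemma 3, $|z''(1)|\le\bar c\sqrt\epsilon$. Integrating $\frac{d}{ds}\lambda^Tz''$ over the window and using (13) at time $t$ gives

$$\beta\le\bar c\sqrt\epsilon+\bar cT^\kappa(\epsilon+\beta^2),$$

where we may assume $\bar c\ge1$. The choice $\beta=1/(2\bar cT^\kappa)$ yields $\epsilon\ge cT^{-2\kappa}$.

*The case $q=d$ without invariant zeros.* Here $\ker H=\{0\}$, so the lower bound holds with $\kappa=1$. Also, $(F,G)$ is controllable.

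Let $(z,\tilde w)$ be the difference between a window trajectory $(x',w')$ and the true one. Consider the last $J=\lfloor T\rfloor$ unit intervals of the window, and let $s_j$ minimize $|z|$ on the $j$th. Put $\chi_j=\sin^2(\pi j/(2J))$. Let $\chi$ start at $0$ and jump from $\chi_{j-1}$ to $\chi_j$ at $s_j$. Write $\Delta_j=\chi_j-\chi_{j-1}$.

By controllability, the jump of $\chi z$ at $s_j$ can be removed by a correction supported on an adjacent half-unit interval inside the $j$th interval. Since $H$ is injective, the input of this correction is at most

$$\bar c\Delta_j|z(s_j)|\le\bar c\Delta_j|\tilde w(s)| .$$

Also, $|(1-\chi)w+\chi w'|^2\le1-\chi(1-\chi)|\tilde w|^2$. We obtain a trajectory from $x(0)$ to $x'(t)$ with the measured output whose input satisfies, on the $j$th interval,

$$|w''|\le1-\tfrac12\chi(1-\chi)|\tilde w|^2+\bar c\Delta_j|\tilde w| .$$

Let $i=\min(j,J+1-j)$. Then $\Delta_j\le\bar ci/J^2$. If $i=1$, the excess over $1$ is at most $\bar c/J^2$, since $|\tilde w|\le2$. If $i\ge2$, then $\chi(1-\chi)\ge ci^2/J^2$ on the interval, and maximizing over $|\tilde w|$ gives the same bound. ∎

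## Appendix C: Proof of Proposition 1

Put $F_K=F-PH^TH$ and $B_K=GN^T+PH^T$. Null trajectories satisfy $\dot z=F_Kz+B_K\tilde w$, and

$$F_KP+PF_K^T+B_KB_K^T=0.\tag{16}$$

Let $\Psi(s)=P^{-1/2}e^{F_Ks}B_K$ and $\ell=\int_0^\infty\|\Psi(s)\|ds$.

Use the construction of Lemma 2 with $K=G^TP^{-1}$, for which $F+GK=-PF_K^TP^{-1}$. Let $\chi$ vanish for the first $\sqrt T$ time units of the window and then rise linearly to $1$. Since $|\tilde w|\le2$, we have $|P^{-1/2}z|\le2\ell+o(1)$ wherever $\dot\chi\ne0$.

The correction is

$$e(s)=\int_s^tPe^{F_K^T(r-s)}P^{-1}\dot\chi(r)z(r)\,dr .$$

It satisfies $e(t)=0$ and $e(0)=o(1/T)$. Its input $B_K^TP^{-1}e$ has norm at most $(2\ell^2+o(1))/T$. It remains to show that $\ell^2\le4d^2\tau$.

A unitary change of coordinates makes $P^{-1/2}F_KP^{1/2}$ lower triangular, with diagonal entries $\lambda_j$. Let $b_j$ be the rows of $P^{-1/2}B_K$ in these coordinates. By (16), $|b_j|^2=-2\operatorname{Re}\lambda_j$, and the entries below the diagonal are $-b_jb_i^*$. Forward substitution shows that row $j$ of $\Psi$ has Laplace transform

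$$\psi_j(\zeta)=\frac{b_j}{\zeta-\lambda_j}\Theta_{j-1}\cdots\Theta_1,\qquad \Theta_i=I-\frac{b_i^*b_i}{\zeta-\lambda_i}.$$

On the imaginary axis, $\Theta_i$ is unitary and $\|\Theta_i'\|\le2\tau$. Hence $|\psi_j'|\le(2j-1)\tau|\psi_j|$ there. Plancherel's theorem gives, in the Frobenius norm,

$$\int_0^\infty\|\Psi\|_F^2\,ds=d,\qquad \int_0^\infty s^2\|\Psi\|_F^2\,ds\le\tfrac43d^3\tau^2 .$$

Carlson's inequality $(\int_0^\infty f)^2\le\pi\|f\|_{L_2}\|sf\|_{L_2}$ now gives $\ell^2\le2\pi d^2\tau/\sqrt3<4d^2\tau$. ∎

## Appendix D: Proof of Theorem 4

Write $Y_t=V^T(X_t-x(t))$. This is the set of endpoints of null trajectories with $|x(0)+Vz(0)|\le1$ and $|w+\tilde w|\le1$. It is convex, and it is compact by weak-* compactness of bounded inputs.

*Part (i), sufficiency.* If $d\le1$, then $X_t$ is a point or a segment, and its endpoints determine it. For each direction, the support function of $Y_t$ is bounded and concave in $(x(0),w)$. It is therefore continuous on the open set in the definition. The endpoints are the required statistic.

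*Part (i), necessity.* Let $d\ge2$, and suppose that a statistic exists. Then $Y_t$ is a function of the continuous vector $(\sigma_t,x(t))$. Fix $J>n_\sigma+n$.

By the Borsuk–Ulam theorem, every continuous family of inputs indexed by a sphere in $\mathbb R^J$ has two antipodal members with the same $Y_t$. We construct a family, strictly within the bounds, for which this fails.

Suppose first that $G\ne0$. Choose a unit vector $p_0$ with $G^Tp_0\ne0$. Take $x(0)=Vz_0$, where $|z_0|<1$ and $z_0$ is close to $p_0$. On a small spherical cap around $p_0$, we have $G^Tp\ne0$ and $|H(p-z_0)|<\frac14$.

Fix a unit vector $u\in\operatorname{range}H$. Since $d\ge2$, the cap contains $p_1,\dots,p_J$ such that, with $z_j=p_j-z_0$, the numbers $u^THz_j$ are distinct. Let $w=\theta_iu$ on the $i$th of $J$ equal parts of $[0,t]$, where $|\theta_i|\le\frac12$. As $t\to0$, uniformly in $\theta$,

$$\max_{z\in Y_t}p_j^Tz=p_j^Tz_j+t\,p_j^TFz_j+\frac{t|G^Tp_j|}J\sum_{i=1}^Jf_j(\theta_i)+o(t),\tag{17}$$

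where $f_j(\vartheta)=(1-|\vartheta u+Hz_j|^2)^{1/2}$.

For the lower bound in (17), start at $z_j$ and use the largest allowed $v$ in the direction $G^Tp_j$. For the upper bound, note that a maximizer has $p_j^Tz(0)\ge p_j^Tz_j-O(t)$. The initial set is a unit ball with maximizer $z_j$, so $|z(s)-z_j|=O(\sqrt t)$ on $[0,t]$. Integrating $p_j^T\dot z$ gives the claim.

The functions $f_j^2$ are distinct quadratics with leading coefficient $-1$ and simple roots. Square roots of pairwise nonproportional squarefree polynomials are linearly independent over the rational functions. Each $f_j'$ is a nonzero rational multiple of $f_j$, so the $f_j'$ are linearly independent.

There is consequently $\theta^0\in(-\frac12,\frac12)^J$ at which $[f_j'(\theta_i^0)]$ is nonsingular. The map $\theta\mapsto(\sum_if_j(\theta_i))_j$ separates antipodal points of a small sphere about $\theta^0$, uniformly by compactness. By (17), so does $Y_t$ for small $t$.

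Suppose next that $G=0$, and take $x(0)=0$ and $t=1$. There are distinct times $s_i\in(0,1)$ and unit vectors $u_i\in\operatorname{range}H$ such that the vectors $l_i=e^{F^Ts_i}H^Tu_i$ have distinct directions $p_i=l_i/|l_i|$. For $q\ge2$, infinitely many directions are available at each time. For $q=1$, the direction varies continuously with time and is nonconstant, by observability and $d\ge2$.

For small $\beta$, let $w=(1-\beta\theta_i|l_i|)u_i$ on $[s_i,s_i+\beta]$, and $w=0$ elsewhere. We may take $v=0$. For $z(0)=\beta rp_j$ with $0\le r\le2$, only these intervals can impose an active constraint. On the $i$th interval,

$$|w+Hz|^2=1+2\beta|l_i|(r\,p_i^Tp_j-\theta_i)+O(\beta^2).$$

Let $\theta$ range over a fixed small sphere about $(1,\dots,1)$. Since $p_i^Tp_j<1$ for $i\ne j$, the largest feasible $r$ is $\theta_j+O(\beta)$. The set of feasible $z(0)$ is $e^{-F}Y_1$. Antipodal points therefore give different sets $Y_1$ for small $\beta$.

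*Part (iii).* Take $x(0)=0$ and $t=1$. Choose a constant $\beta\in(0,\frac12)$ with the following property. For every $a\in\operatorname{range}H$ with $|a|\le2\beta$, the null trajectory with $v=0$ and $z(1)=H^\dagger a$ has $|z(0)|\le1$ and $|Hz|\le1$ on $[0,1]$.

Put $m=4+2\|H\|$, and let $m\epsilon\le\beta$. For unit vectors $u_i,u_j\in\operatorname{range}H$,

$$|(1-\beta)u_i+(\beta+m\epsilon)u_j|^2=(1+m\epsilon)^2-(1-\beta)(\beta+m\epsilon)|u_i-u_j|^2 .$$

A packing of the unit sphere of $\operatorname{range}H$ gives $J\ge c\epsilon^{-(q-1)/2}$ vectors for which this is less than $1$ whenever $i\ne j$.

Choose $J$ disjoint intervals in $[1-h,1]$, with $h$ sufficiently small in terms of $\epsilon$. For $I\subset\{1,\dots,J\}$, let $w=(1-\beta)u_i$ on the $i$th interval if $i\in I$, and $w=0$ elsewhere. Then $|HV^Tx(1)|\le\epsilon$. Put $\phi_j(x')=u_j^THV^Tx'$.

If $j\notin I$, the null trajectory with $a=(\beta+m\epsilon)u_j$ is feasible. Every $\epsilon$-exact set then has

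$$\sup\phi_j\ge\beta+(m-1)\epsilon .$$

If $j\in I$, the enlarged bound forces $u_j^THz\le\beta+\epsilon$ on the $j$th interval. Since $z$ is uniformly Lipschitz, $u_j^THz(1)\le\beta+2\epsilon$. Every $\epsilon$-exact set then has

$$\sup\phi_j\le\beta+(3+\|H\|)\epsilon .$$

The two bounds differ by $\|H\|\epsilon$. Estimates for different $I$ are therefore at Hausdorff distance at least $\epsilon$. They all lie in a fixed ball, so translates of one listed set can serve at most $(\bar c/\epsilon)^n$ subsets $I$. Hence

$$\mathcal M(\epsilon)\ge J-n\log_2(\bar c/\epsilon),$$

which proves (iii). ∎
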